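# A Sharp Smoothing-Free Variability Bound for Time-Varying Multiuser Optimization with Random Offsets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tracking guarantees for doubly smoothed multiuser optimization presuppose that the smoothed optimizers move slowly. In the worst case, their speed is inversely proportional to the smoothing. We ask how fast they move in a typical problem. We consider differentiable convex programs on compact sets, with capped multipliers, whose linear costs and capacities carry a time-invariant Gaussian offset independent of the other data. If the data change in $b$ directions, then the expected displacement of any $a$ primal or dual coordinates is at most $6(ab)^{1/4}$ times that change, scaled by the ranges of the variables involved and by the noise level. The bound holds for all smoothing parameters, zero included. It involves neither the network size nor any curvature or constraint qualification, and it is attained up to an absolute constant for every $a$ and $b$. As a consequence, data that are Lipschitz in time yield a saddle-point path of finite length for almost every offset. Moreover, if the gradients are Lipschitz and the data change by $\eta$ per step, the suitably tuned double smoothing algorithm tracks the *unsmoothed* saddle point with expected error $O(\eta^{1/3})$. No constant tuning improves this exponent.**

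## I. INTRODUCTION

Consider $N$ users who, at each discrete time $k\ge0$, jointly face the convex program

$$
\underset{x\in X}{\text{minimize}}\ \ f^k(x)-p_x^\top x\qquad\text{subject to}\quad d_j^k(x)+p_{\lambda,j}\le0,\quad j=1,\dots,m. \tag{1}
$$

Here $X=\prod_iX_i\subset\mathbb R^n$ collects the local constraints, and $f^k$ is the sum of the private and coupling costs. The vector $p=(p_x,p_\lambda)$ is a constant offset of the unit costs and of the capacities.

For $p=0$, Simonetto and Leus [1] track (1) with one communication round per time step. Following [2], they add $\frac\nu2\|x\|^2-\frac\epsilon2\|\lambda\|^2$ to the Lagrangian. Their error floor is expressed through the variability of the *smoothed* optimizers, which they assume to be bounded. Their bound on the motion of the multipliers carries a factor $1/\epsilon$, and they note that its derivation relies on the smoothing.

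Such factors cannot be avoided in the worst case. For $f^k(x)=(-1)^k\eta x/2$ on $[-1,1]$ and $p=0$, the gradient changes by $\eta$ per step, while the smoothed optimizer moves by $\min\{2,\eta/\nu\}$. The guarantee thus deteriorates just when the smoothed problem approaches the original one.

In this paper, we ask whether this blow-up is typical. *When the data of some users change, how far do the decisions and prices elsewhere in the network move as the smoothing vanishes?* We answer in the sense of smoothed analysis [3]: the functions $f^k,d_j^k$ are arbitrary, the multipliers are capped, and $p$ is a Gaussian vector drawn once. Theorem 1 bounds the expected displacement of any group of variables, uniformly in $\nu,\epsilon\ge0$ and in the size of the network. Theorem 3 shows that the bound is sharp. Theorems 2 and 4 determine the optimal exponent with which the algorithm of [1] tracks the unsmoothed saddle point, which was the goal first posed in [1].

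Later tracking analyses take the motion of the solution as an input [4], [5], or measure function values when strong convexity is absent [6], [7]. Explicit bounds on the motion of primal and dual optimizers are derived in [8], under strong convexity and uniform linear independence of the active constraints.

The idea that a random linear term can replace a regularizer comes from online learning [9], [10]. The closest result we know is the stability estimate of Suggala and Netrapalli [11]. It allows nonconvex costs, but it has a fixed feasible set and no multipliers, and its constant is quadratic in the full dimension. For the whole decision vector on a box, Theorem 1 gives the same order. It also covers moving constraints and multipliers, and it gives the sharp dependence on the two groups of variables involved. Random perturbations have been used for static problems as well: for conditioning of matrix games [12], exact regularization of linear programs [13], and concentration of monotone operators [14].

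Our proof bounds the Jacobian of the map from offsets to saddle points. This map is monotone, and monotone maps have locally bounded variation [15], with constants that depend on the dimension. For minimization problems the Jacobian is symmetric and is controlled by its trace, as in [10]. For saddle points it also has a skew-symmetric part, which the trace does not control pointwise. Our main step is a dimension-free $L^2$ estimate of this part.

## II. ASSUMPTIONS AND FORMAL PROBLEM FORMULATION

As suggested in [1, footnote 2], we confine the multipliers to a bounded set. Fix $\Lambda>0$, and write $z=(x,\lambda)$, $Z=X\times[0,\Lambda]^m$ and $s=n+m$. Let $R$ bound $\|z\|$ on $Z$. Vector norms are Euclidean unless marked otherwise, and $\|\cdot\|_F$ is the Frobenius norm.

*Assumption 1:* The set $X$ is nonempty, compact and convex. The functions $f^k$ and $d_j^k$ are convex and continuously differentiable on $X$.

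The map

$$
F^k(z):=\Big(\nabla f^k(x)+\sum_{j=1}^m\lambda_j\nabla d_j^k(x),\ -d^k(x)\Big)
$$

is then continuous and monotone on $Z$. Let $\nu,\epsilon\ge0$ and $D=\operatorname{diag}(\nu I_n,\epsilon I_m)$. The saddle points on $Z$ of the smoothed Lagrangian of (1) are the solutions of

$$
p\in F^k(z)+Dz+\mathcal N_Z(z), \tag{2}
$$

where $\mathcal N_Z$ is the normal cone. We denote a solution by $z^{k,\mathrm{opt}}$, and by $z^{k,*}$ when $\nu=\epsilon=0$.

For any continuous monotone $G$ on $Z$, the set $(G+\mathcal N_Z)^{-1}(p)$ is nonempty for every $p$ [16, Cor. 2.2.5]. This set-valued map is monotone in $p$, hence single-valued almost everywhere [15].

The cap is inactive under a Slater condition with sufficient margin. Let $f_p$ be the cost in (1), and let $\bar x\in X$ satisfy all constraints with slack $\gamma>0$. The saddle-point inequalities give

$$
\gamma\|\lambda^{k,*}\|_1\le f_p(\bar x)-\min_Xf_p .
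$$

If the right side is less than $\gamma\Lambda$, then $z^{k,*}$ is a primal-dual optimizer of (1). Our results concern (2) and hold whether or not this is the case.

*Assumption 2:* The offset $p$ has law $\mathcal N(0,\sigma^2I_s)$ with $\sigma>0$. It is the same at all times, and the functions $f^k,d^k_j$ do not depend on it.

*Assumption 3:* There are $\eta\ge0$ and an orthogonal projection $Q$ of rank $b\ge1$ such that, for all $k$ and all $z\in Z$, the vector $F^{k+1}(z)-F^k(z)$ lies in the range of $Q$ and has norm at most $\eta$.

Assumption 3 concerns the data only, and $Q=I$ is always allowed. If only the private cost of one user changes, $b$ can be taken as the dimension of that user's decision. If one constraint on $q$ scalar variables changes, one can take $b=q+1$.

We select the variables to be observed by a second orthogonal projection $P$, of rank $a\ge1$. Let $R_P,R_Q>0$ be radii of balls that contain $PZ$ and $QZ$, respectively, and set

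$$
\Gamma_{P,Q}:=\frac{6\,(ab)^{1/4}\sqrt{R_PR_Q}}{\sigma},\qquad \Gamma:=\frac{6\sqrt s\,R}{\sigma}.
$$

Thus $\Gamma$ is the value of $\Gamma_{P,Q}$ for $P=Q=I$.

## III. VARIABILITY OF THE OPTIMIZERS

We begin with an inequality for monotone maps. We write $\mathrm JT$ for the Jacobian of $T$.

*Proposition 1:* Let $T:\mathbb R^s\to Z$ be monotone and Lipschitz, and let $p\sim\mathcal N(0,\sigma^2I_s)$. Then

$$
\mathbb E\,\|P\,\mathrm JT(p)\,Q\|_F\le\Gamma_{P,Q}.
$$

*Proof:* By rescaling $p$, we may take $\sigma=1$. Mollification preserves monotonicity and keeps the range in $Z$, and the mollified Jacobians converge almost everywhere. By Fatou's lemma we may therefore assume that $T$ is smooth with bounded derivatives.

Let $c_P$ and $c_Q$ be the centers of the two balls, chosen in the ranges of $P$ and $Q$. Define

$$
B=\frac{P}{R_P\sqrt a}+\frac{Q}{R_Q\sqrt b},\qquad
Y=\frac{PT-c_P}{R_P\sqrt a}+\frac{QT-c_Q}{R_Q\sqrt b},\qquad
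\phi(p)=\frac{\|Pp\|}{\sqrt a}+\frac{\|Qp\|}{\sqrt b},
$$

and let $\xi=p^\top Y(p)$. Then $\mathrm JY=B\,\mathrm JT$, and

$$
\|Y\|\le2,\qquad|\xi|\le\phi,\qquad\|\nabla\phi\|\le2\ \text{ a.e.},\qquad\mathbb E\phi^2\le4. \tag{3}
$$

Split $W=B^{1/2}\,\mathrm JT\,B^{1/2}$ into its symmetric part $S$ and its skew-symmetric part $K$. Monotonicity gives $S\succeq0$. Hence

$$
\tau:=\operatorname{div}Y=\operatorname{tr}S\ge\|S\|_F,\qquad
\operatorname{tr}\big((\mathrm JY)^2\big)=\operatorname{tr}(W^2)=\|S\|_F^2-\|K\|_F^2 .
$$

Gaussian integration by parts and (3) bound the symmetric part:

$$
\mathbb E\|S\|_F\le\mathbb E\tau=\mathbb E\xi\le2 .
$$

For the skew-symmetric part we use the classical identity

$$
\mathbb E(\xi-\tau)^2=\mathbb E\|Y\|^2+\mathbb E\operatorname{tr}\big((\mathrm JY)^2\big),
$$

which follows from two integrations by parts [17, Prop. 1.3.1]. Since $\|S\|_F^2\le\tau^2$, $\tau\ge0$ and $\xi\le\phi$, it gives

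$$
\mathbb E\|K\|_F^2=\mathbb E\big[\|Y\|^2+\|S\|_F^2-(\xi-\tau)^2\big]\le4+\mathbb E\big[2\phi\tau-\xi^2\big].
$$

One more integration by parts yields

$$
\mathbb E[\phi\tau]=\mathbb E[\phi\xi-\nabla\phi^\top Y]\le\mathbb E[\phi\xi]+4 .
$$

Therefore

$$
\mathbb E\|K\|_F^2\le12+\mathbb E[2\phi\xi-\xi^2]\le12+\mathbb E\phi^2\le16,
$$

and $\mathbb E\|W\|_F\le2+4=6$.

Finally, $P\preceq R_P\sqrt a\,B$ implies $\|PA\|_F^2\le R_P\sqrt a\,\|B^{1/2}A\|_F^2$ for every matrix $A$. The analogous inequality holds for $Q$ acting on the right. Thus $\|P\,\mathrm JT\,Q\|_F\le(ab)^{1/4}\sqrt{R_PR_Q}\,\|W\|_F$, and the claim follows. ■

Proposition 1 measures the response to a change of the offset. The next result transfers it to nonlinear changes of the costs and constraints.

*Proposition 2:* Let $G_0,G_1$ be continuous and monotone on $Z$. Suppose that $H=G_1-G_0$ takes values in the range of $Q$, with $\|H\|\le\eta$ on $Z$. Let $p\sim\mathcal N(0,\sigma^2I_s)$, and let $z_i(p)$ solve $p\in G_i(z)+\mathcal N_Z(z)$. Then

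$$
\mathbb E\,\|P(z_1(p)-z_0(p))\|\le\Gamma_{P,Q}\,\eta .
$$

*Proof:* Fix $\omega>0$. For $\theta\in[0,1]$, let

$$
T_\theta=(G_0+\theta H+\omega I+\mathcal N_Z)^{-1}.
$$

By strong monotonicity, $T_\theta:\mathbb R^s\to Z$ is single-valued, monotone and $1/\omega$-Lipschitz. Moving the term $hH$ to the other side of the defining inclusion shows that

$$
T_{\theta+h}(p)=T_\theta\big(p-hH(T_{\theta+h}(p))\big). \tag{4}
$$

Hence $T_\theta(p)$ is jointly Lipschitz in $(\theta,p)$, and it is differentiable almost everywhere. At a point of differentiability, (4) and $H=QH$ give

$$
\partial_\theta T_\theta(p)=-\mathrm JT_\theta(p)\,Q\,H(T_\theta(p)).
$$

By Fubini's theorem and Proposition 1,

$$
\mathbb E\|P(T_1(p)-T_0(p))\|\le\eta\int_0^1\mathbb E\|P\,\mathrm JT_\theta(p)\,Q\|_F\,d\theta\le\Gamma_{P,Q}\,\eta .
$$

Now let $\omega\downarrow0$. For $i=0,1$, every cluster point of $T_i(p)$ solves $p\in G_i(z)+\mathcal N_Z(z)$. This solution is unique for almost every $p$, so $T_i(p)\to z_i(p)$ almost surely. Bounded convergence completes the proof. ■

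We can now answer the question of Section I.

*Theorem 1:* Under Assumptions 1–3, for all $\nu,\epsilon\ge0$ and all $k$,

$$
\mathbb E\,\big\|P\big(z^{k+1,\mathrm{opt}}-z^{k,\mathrm{opt}}\big)\big\|\ \le\ 6\,(ab)^{1/4}\sqrt{R_PR_Q}\ \frac{\eta}{\sigma}. \tag{5}
$$

*Proof:* Apply Proposition 2 to $G_0=F^k+D$ and $G_1=F^{k+1}+D$. ■

The right side of (5) depends only on the variables that are observed and on those whose data change. The rest of the network may be arbitrarily large and ill-conditioned. Choosing $P$ as the projection onto the multipliers gives a counterpart of [1, Prop. 1], in expectation, with no factor $1/\epsilon$.

*Remark 1:* For the whole primal-dual vector and an arbitrary change, (5) equals $\Gamma\eta$ and grows as $s^{1/2}$ at fixed $R$. Suppose instead that only linear cost coefficients and capacities change, possibly all at once. Then $F^{k+1}-F^k$ is a constant vector, and Proposition 2 applies at each step with $b=1$. The bound improves to $6s^{1/4}R\eta/\sigma$ for the whole vector, and to $6R\eta/\sigma$ for any single coordinate.

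Since (5) is linear in $\eta$, it survives arbitrarily fine sampling in time.

*Corollary 1:* Let time range over $t\in[0,1]$. Suppose that Assumption 1 holds for each $t$ and that $\|F^t-F^{t'}\|\le\eta|t-t'|$ on $Z$. Then, for Lebesgue-almost every $p$, there is a selection $t\mapsto z^{t,*}$ of unsmoothed saddle points whose total variation, jumps included, is finite. Under Assumption 2, its expected total variation is at most $\Gamma\eta$.

*Proof:* Almost surely, the saddle point is unique at every dyadic time. By Proposition 2, the variation along each dyadic grid has expectation at most $\Gamma\eta$. These variations increase under refinement, so their limit obeys the same bound and is almost surely finite. At a non-dyadic time, take the left limit along dyadic times. It exists because the variation is finite, it solves (2) by continuity, and it adds no variation. Gaussian and Lebesgue null sets coincide. ■

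Exceptional offsets do occur. For $f^t(x)=t^2\sin(1/t)\,x$ on $[-1,1]$ and $p=0$, every selection has infinite variation.

## IV. PROPERTIES OF THE DOUBLE SMOOTHING ALGORITHM

Let $\zeta(k)=(v(k),\mu(k))$ be the primal-dual iterate, and let $\Pi_Z$ be the Euclidean projection onto $Z$. With the offset and the cap, the method of [1] reads

$$
\zeta(k+1)=\Pi_Z\big[\zeta(k)-\alpha\big(F^k(\zeta(k))+D\zeta(k)-p\big)\big],\qquad v(0)\in X,\quad\mu(0)=0. \tag{6}
$$

The offset and the cap act coordinatewise. Under the local coupling assumption of [1], each step therefore still needs one exchange between neighbors.

Without the random offset, the distance to $z^{k,*}$ need not become small with $\eta$. Take $f^k(x)=\pm\eta x/2$ on $[-1,1]$, with the sign chosen so that the optimizer is the endpoint farther from $v(k)$. The error is then at least one at every step. With the offset, we have the following guarantee.

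*Theorem 2:* Let Assumptions 1–3 hold, and let every $F^k$ be $L$-Lipschitz on $Z$. Choose $\nu=\epsilon=\rho\in(0,L]$ and $\alpha=\rho/(4L^2)$. Then

$$
\limsup_{k\to\infty}\mathbb E\|\zeta(k)-z^{k,*}\|\le\Gamma\Big(\rho R+\frac{8L^2\eta}{\rho^2}\Big). \tag{7}
$$

If $0<\eta\le LR/8$, the choice $\rho=2(L^2\eta/R)^{1/3}$ gives the error floor $4\Gamma(L^2R^2\eta)^{1/3}$.

*Proof:* The map $F^k+\rho I$ is $\rho$-strongly monotone and $2L$-Lipschitz. As in [1], [2], step (6) is thus a contraction with fixed point $z^{k,\mathrm{opt}}$. Its factor $r$ satisfies

$$
r^2\le1-2\alpha\rho+4\alpha^2L^2=1-\frac{\rho^2}{4L^2},\qquad\text{so that}\qquad1-r\ge\frac{\rho^2}{8L^2}.
$$

By the triangle inequality and Theorem 1 with $P=Q=I$,

$$
\mathbb E\|\zeta(k+1)-z^{k+1,\mathrm{opt}}\|\le r\,\mathbb E\|\zeta(k)-z^{k,\mathrm{opt}}\|+\Gamma\eta .
$$

The limit superior of the left side is therefore at most $8L^2\Gamma\eta/\rho^2$. Proposition 2 with $G_0=F^k$ and $G_1=F^k+\rho I$ gives $\mathbb E\|z^{k,\mathrm{opt}}-z^{k,*}\|\le\Gamma\rho R$. Adding the two bounds proves (7). The stated $\rho$ is at most $L$, and substituting it gives the last claim. ■

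*Remark 2:* Proposition 2 is used twice, for the variability and for the bias. Using the worst-case variability $\eta/\rho$ in the first step would only give the exponent $1/4$.

## V. ANALYTICAL CASE STUDIES

We first apply Theorem 1 to the network of [1]. We then show that Theorems 1 and 2 are sharp.

### A. Rate allocation

In the case study of [1], user $i$ has cost $-\theta_i(k)\log(1+x_i)$ with $\theta_i(k)\ge0$. The users share a convex congestion cost and linear link constraints. Let all rates lie in $[0,w]$, and let the weight of one user change by $\eta$. Then Assumption 3 holds with $b=1$ and $R_Q=w/2$.

By (5), the expected change of any single rate is at most $3w\eta/\sigma$. That of any single link price is at most $3\sqrt{w\Lambda}\,\eta/\sigma$. These bounds hold for every number of users, every routing matrix and every amount of smoothing.

### B. One shared link

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Let $a,b\ge1$, $R_P\in[1,\sqrt a]$, $R_Q\in[1,\sqrt b]$ and $\sigma=1$. For all sufficiently small $\eta>0$, there is a problem with $a+b$ scalar users and one linear constraint that satisfies Assumptions 1–3 with these ranks and radii, and for which

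$$
\mathbb E\|P(z^{1,*}-z^{0,*})\|\ge c\,(ab)^{1/4}\sqrt{R_PR_Q}\;\eta .
$$

*Proof:* Set

$$
u=\frac{R_P}{\sqrt a},\qquad v=\frac{R_Q}{\sqrt b},\qquad\beta_1=\frac1{\sqrt{au}},\qquad\beta_2=\frac1{\sqrt{bv}},\qquad\omega=\frac1{4(a+b)} .
$$

All five numbers lie in $(0,1]$. The decisions are $x\in[-u,u]^a$ and $y\in[-v,v]^b$, with offsets $p_i$ and $q_j$. Let $P$ and $Q$ project onto $x$ and $y$, respectively. Take $\Lambda=1$ and the constraint

$$
\beta_1\sum_ix_i+\beta_2\sum_jy_j+p_0\le0 .
$$

The costs are $f^0=\frac\omega2(\|x\|^2+\|y\|^2)$ and $f^k=f^0+\eta\psi(y)$ for $k\ge1$, where

$$
\psi(y)=\Big(v^2+\sum_jh_j^2\Big)^{1/2},\qquad h_j=\frac{v^2-y_j^2}{2v}.
$$

The function $\psi$ is smooth, so $f^1$ is strongly convex on the box for small $\eta$. Also $|\partial_j\psi|=|h_jy_j|/(v\psi)\le|h_j|/\psi$, so $\|\nabla\psi\|\le1$ and Assumption 3 holds.

On an edge of the $y$-box parallel to axis $j$, the function $\psi$ depends only on $y_j$. It rises from $v$ to $v\sqrt5/2$ and falls back, so

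$$
\int_{-v}^v|\partial_j\psi|\,dy_j=(\sqrt5-2)\,v. \tag{8}
$$

*Step 1: the response.* Let $E_{ij}$ be the event that, at time $0$, we have $0<\lambda<1$, $|x_i|<u$ and $|y_j|<v$, while all other users are strictly saturated:

$$
|p_l-\beta_1\lambda|>\omega u\quad(l\ne i),\qquad|q_l-\beta_2\lambda|>\omega v\quad(l\ne j). \tag{9}
$$

On $E_{ij}$ the saddle point is unique, since strong convexity fixes $(x,y)$ and the interior coordinate $x_i$ then fixes $\lambda$. These events are disjoint. On $E_{ij}$ the optimality conditions at time $0$ are

$$
p_i=\omega x_i+\beta_1\lambda,\qquad q_j=\omega y_j+\beta_2\lambda,\qquad p_0=-\beta_1x_i-\beta_2y_j-\Sigma(\lambda), \tag{10}
$$

where

$$
\Sigma(\lambda)=\beta_1u\sum_{l\ne i}\operatorname{sgn}(p_l-\beta_1\lambda)+\beta_2v\sum_{l\ne j}\operatorname{sgn}(q_l-\beta_2\lambda)
$$

is locally constant under (9).

At time $1$, the term $\eta\,\partial_j\psi$ is added to the right side of the second equation in (10). By the implicit function theorem, the strict inequalities persist for small $\eta$. Differentiating at $\eta=0$ gives

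$$
\dot x_i=\frac{\beta_1\beta_2\,\partial_j\psi}{\omega(\beta_1^2+\beta_2^2)} . \tag{11}
$$

*Step 2: its expectation.* Condition on the offsets of the other users. On the open set of triples $(x_i,y_j,\lambda)\in(-u,u)\times(-v,v)\times(0,1)$ that satisfy (9), equations (10) define a map to $(p_i,q_j,p_0)$. It is injective by uniqueness, and its image is the corresponding section of $E_{ij}$. Its Jacobian determinant is $\omega(\beta_1^2+\beta_2^2)$, which cancels the denominator of (11). With $\varphi$ the standard normal density, we obtain

$$
\mathbb E\big[\mathbf 1_{E_{ij}}|\dot x_i|\big]=\beta_1\beta_2\int_0^1\!\!\int_{-v}^v\!\int_{-u}^u|\partial_j\psi|\;\varphi(\omega x_i+\beta_1\lambda)\,\varphi(\omega y_j+\beta_2\lambda)\,\Phi\;dx_i\,dy_j\,d\lambda .
$$

Here $\Phi=\mathbb E\big[\mathbf 1_{(9)}\,\varphi(\beta_1x_i+\beta_2y_j+\Sigma(\lambda))\big]$ is an average over the offsets of the other users. The two explicit densities are each at least $\varphi(2)$.

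To bound $\Phi$, fix $\lambda\in(0,1)$. For a standard normal $g$ we have $|\mathbb E\operatorname{sgn}(g-t)|\le|t|$. Hence

$$
|\mathbb E\Sigma(\lambda)|\le a\beta_1^2u+b\beta_2^2v=2,\qquad\operatorname{Var}\Sigma(\lambda)\le a\beta_1^2u^2+b\beta_2^2v^2=u+v\le2 .
$$

By Chebyshev's inequality, $|\Sigma(\lambda)|>5$ has probability at most $2/9$. By a union bound, (9) fails with probability at most $(a+b)\omega=1/4$. Since $|\beta_1x_i+\beta_2y_j|\le2$, it follows that $\Phi\ge\varphi(7)/2$. Together with (8), this gives

$$
\mathbb E\big[\mathbf 1_{E_{ij}}|\dot x_i|\big]\ge c_0\,\beta_1\beta_2\,uv,\qquad c_0=(\sqrt5-2)\,\varphi(2)^2\varphi(7).
$$

*Step 3: summation.* By Fatou's lemma and the disjointness of the $ab$ events,

$$
\liminf_{\eta\downarrow0}\frac{\mathbb E\|x^{1,*}-x^{0,*}\|}{\eta}\ge c_0\,ab\,\beta_1\beta_2\,uv=c_0\sqrt{au\cdot bv}=c_0\,(ab)^{1/4}\sqrt{R_PR_Q}.
$$

The claim follows with $c=c_0/2$. ■

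The allowed radii run from sets of unit radius to the cubes $[-1,1]^a$ and $[-1,1]^b$. We have not optimized $c$. Taking $a=b$ and $R_P=R_Q=1$ shows that the factor $s^{1/2}$ in Remark 1 is needed. For $b=1$, the same proof works with $\psi(y)=y$, so the factor $s^{1/4}$ is needed as well.

### C. Two users

Take $\sigma=1$, $X=[0,10]\times[-1,1]$ and $\Lambda=10$, with

$$
f^k(x)=-5x_1+c_kx_2,\qquad d^k(x)=x_1-5. \tag{12}
$$

Let $M\ge2$ be an integer and $\eta=M^{-3}$. The coefficient $c_k$ rises from $-2$ to $2$ in steps of $\eta$, falls back in the same way, and repeats with period $8M^3$. The hypotheses of Theorem 2 hold with $L=1$.

*Theorem 4:* On problem (12), for every constant $\alpha>0$ and $\nu,\epsilon\ge0$, the iterates (6) satisfy

$$
\limsup_{k\to\infty}\mathbb E\|\zeta(k)-z^{k,*}\|\ge\frac{\eta^{1/3}}{60}.
$$

*Proof:* Fix an offset $(p_1,p_2,p_3)\in[-1,1]^3$ such that $p_2$ is not a value of $c_k$. Such offsets have total probability greater than $0.3$. The saddle point is

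$$
x_1^*=5-p_3\in[4,6],\qquad\lambda^*=5+p_1\in[4,6],\qquad x_2^{k,*}=-\operatorname{sgn}(c_k-p_2).
$$

Iteration (6) becomes

$$
\begin{aligned}
v_1^+&=\Pi_{[0,10]}\big[v_1-\alpha(\nu v_1+\mu-\lambda^*)\big],\\
\mu^+&=\Pi_{[0,10]}\big[\mu-\alpha(\epsilon\mu-v_1+x_1^*)\big],\\
v_2^+&=\Pi_{[-1,1]}\big[v_2-\alpha(\nu v_2+c_k-p_2)\big].
\end{aligned}
$$

Let $e_k=\|\zeta(k)-z^{k,*}\|$ and $\rho_0=1/(10M)$. We show that the time averages of $e_k$ have limit inferior at least $1/(16M)$. Fatou's lemma then proves the theorem, because $0.3/16>1/60$.

*Case 1 (bias): $\max\{\nu,\epsilon\}\ge\rho_0$.* Suppose that $\nu\ge\rho_0$. If $v_1^+>0$, the projection has not increased its argument, so

$$
\frac{v_1-v_1^+}{\alpha}\ge\rho_0v_1-e_k\ge4\rho_0-2e_k .
$$

If $v_1^+=0$, then $v_1-v_1^+\ge0$ and $e_{k+1}\ge4$. In both cases,

$$
\frac{v_1-v_1^+}{\alpha}\ge4\rho_0-2e_k-e_{k+1}.
$$

The left side telescopes and $v_1$ is bounded. The limit inferior of the averages is therefore at least $4\rho_0/3>1/(16M)$. If instead $\epsilon\ge\rho_0$, the same argument applies to $\mu$.

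*Case 2 (instability): $\nu,\epsilon<\rho_0$ and $\alpha>3\rho_0$.* Write $w=(v_1,\mu)$ and $w^*=(x_1^*,\lambda^*)$. The first two updates are

$$
w^+=\Pi_{[0,10]^2}\big[w-\alpha A(w-\bar w)\big],\qquad A=\begin{pmatrix}\nu&1\\-1&\epsilon\end{pmatrix},
$$

where $A(\bar w-w^*)=-\operatorname{diag}(\nu,\epsilon)\,w^*$. For every $h$ we have $\|Ah\|\ge(1-\rho_0)\|h\|$, and $\rho_0\le1/20$. Thus $\|\bar w-w^*\|<1$, and $\bar w$ lies inside the square at distance more than $3$ from its boundary. Moreover,

$$
\|(I-\alpha A)h\|^2\ge\big(1-2\alpha\rho_0+\alpha^2(1-\rho_0)^2\big)\|h\|^2\ge\|h\|^2 .
$$

Each step therefore either lands on the boundary or does not decrease $\|w-\bar w\|$. Since $\mu(0)=0$, the iteration starts on the boundary. Hence $\|w-\bar w\|\ge3$ and $e_k\ge2$ for all $k$.

*Case 3 (lag): $\nu,\epsilon<\rho_0$ and $\alpha\le3\rho_0$.* During each rise of $c_k$, consider the last $M^2$ times with $c_k<p_2$ and the first $M^2$ times with $c_k>p_2$. On this window $|c_k-p_2|\le1/M$. Each step then moves $v_2$ by at most

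$$
3\rho_0\Big(\rho_0+\frac1M\Big)<\frac1{3M^2},
$$

so $v_2$ moves by less than $1$ in total. It either stays at most $1/2$ throughout the window, or stays at least $-1/2$. The optimizer $x_2^{k,*}$ equals $1$ on the first half of the window and $-1$ on the second. Hence $e_k\ge1/2$ at no fewer than $M^2$ times in each period of length $8M^3$, which gives the average $1/(16M)$. ■

Theorems 2 and 4 identify $1/3$ as the exact exponent for iteration (6) with constant parameters. The lower bound does not cover other algorithms or adaptive stepsizes. Further questions include non-Gaussian offsets, and whether the condition $\lambda\le\Lambda$ can be replaced by a moment bound on the multipliers.
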